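\documentclass[11pt]{article}
\usepackage{fullpage,amsthm,amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand\dist[1]{\langle#1\rangle}
\newcommand\bp{\mathbf{p}}
\newcommand\EX{\mathrm{E}}

\title{A Cube-Root Barrier for Peres-Style Recursions\\ on Binarization Trees}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
On $n$ tosses of a fair coin, the Peres algorithm falls short of the entropy
bound by about $n^{0.694}$ bits. Pae's binarization trees define infinitely
many recursions of the same style, with a fixed block length $b$ and one
recursive call for each auxiliary node. We determine how small the exponent can
be in this family. It exceeds $1/3$ for every tree and every nondegenerate coin
or die, and its minimum over the trees of block length $b$ is
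$1/3+(\kappa+o(1))/\ln b$, where $\kappa=\frac29\ln(6\sqrt3\,\pi)$. The trees
that attain $\kappa$ produce uniform integers, which are converted to bits once,
at the end. With the Elias function as the base, so that bits are produced
directly, every binary tree has exponent $1/3+\Theta(1/\log b)$. The main tools
are a leaf entropy identity of fractional order and an inequality for cube roots
of binomial probabilities.
\end{abstract}

\section{Introduction}
Suppose that a coin shows 0 with an unknown probability $p$ and 1 with
probability $q=1-p$. Von Neumann's function $\Psi_1$ obtains fair bits from it
by reading the tosses in pairs and keeping the first toss of each unequal
pair~\cite{vN}. Peres~\cite{peres} recycles what is left. If $u(x)$ lists the
parities of the pairs of $x$ and $v(x)$ the values of its equal pairs, his
function is
\[
\Psi(x)=\Psi_1(x)*\Psi(u(x))*\Psi(v(x)),
\]
where $*$ denotes concatenation. Its output per toss tends to the entropy of
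the coin. To measure how fast, define the {\em redundancy\/} on $n$ independent
samples from a distribution $\bp$ by
\[
R(n,\bp)=nH(\bp)-\EX|\Psi(x)|.
\]
Elias's algorithm~\cite{elias}, which uses a different function for each input
length, has redundancy $O(\log n)$. The Peres function loses much more. Lim,
Liao and Yao~\cite{lly} proved that, for the fair coin, $\lg R/\lg n$ tends to
$\lg\frac{1+\sqrt5}2\approx0.694$. Garivier~\cite{garivier} recently gave the
bound $O(n^{0.773}\log n)$, uniformly in the bias.

Pae~\cite{pae18} recognized $\Psi_1$, $u$ and $v$ as the nodes of a {\em
binarization tree\/}~\cite{pae16} whose leaves are the four pairs. Other trees,
on blocks of $b$ symbols from an $m$-faced die, define other recursions
\begin{equation}\label{eq:rec}
\Psi(x)=\Psi_1(x)*\Psi(u_1(x))*\dots*\Psi(u_l(x)).
\end{equation}
He gave 3-bit and 4-bit examples based on the Elias function. Comparing the
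rates of their base functions, he judged that they converge more slowly than the
original. This raises the question of how much a good choice of tree can gain.

We answer it for the exponent of the redundancy. An {\em $(m,b)$-tree\/}
(Definition~\ref{def:tree}) has its output nodes just above the leaves, as
in~\cite{pae18}, and makes one recursive call for each of its other internal
nodes. Put
\[
A=(6\sqrt3\,\pi)^{1/3}=3.196\ldots,\qquad \kappa=\tfrac23\ln A=0.774\ldots
\]

\begin{theorem}\label{thm:main}
Let $m,b\ge2$, and let $\bp$ be a distribution on $m$ symbols with at least two
positive entries. Let $\theta^*(m,b,\bp)$ be the minimum of
$\limsup_n \lg R(n,\bp)/\lg n$ over all $(m,b)$-trees. Then
$\theta^*(m,b,\bp)>1/3$, and
\[
\theta^*(m,b,\bp)=\frac13+\frac{\kappa+o(1)}{\ln b}\qquad(b\to\infty),
\]
uniformly in $m$ and $\bp$.
\end{theorem}

The lower bound (Theorem~\ref{thm:lower}) holds at every sufficiently large
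$n$. The upper bound (Theorem~\ref{thm:comb}) uses an explicit tree that does
not depend on $\bp$. Like the roulette recursions of~\cite{pae18}, this tree
outputs uniform integers, and one final conversion to bits costs at most two
bits on average. If the base function must output bits, we obtain the constant
$3.1$ in place of $\kappa$, for every binary tree over the Elias function
(Theorem~\ref{thm:elias}). We do not determine the best constant under that
restriction. We also show that the 3-bit roulette recursion of~\cite{pae18}
already has redundancy $O(n^{2/3}\log n)$, so that it beats the Peres function
on the fair coin for large $n$ (Theorem~\ref{thm:roulette}).

The lower bound concerns recursions defined by a tree. The form~\eqref{eq:rec}
also admits other auxiliary functions, such as one that feeds several nodes into
a common call, and we make no claim about those.

A rough count suggests the exponent. The weight of a block has about $b^{1/2}$
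likely values. Separating them takes about $b^{1/2}$ calls, each of length at
least about $nb^{-3/2}$, and $b^{1/2}(b^{-3/2})^\theta=1$ at $\theta=1/3$.
However, the tree controls the biases seen by later calls. It can make them so
extreme that a block has only one likely weight. The proof therefore needs a
quantity that behaves well for every tree and at every bias.

\section{Binarization Trees and Redundancy}
We first fix the class of algorithms and express the redundancy as a sum over
recursive calls. Then we give the entropy lemma of order $\theta$, on which
both bounds rest. Throughout, $\Sigma=\{0,\dots,m-1\}$, and distributions may
have zero entries. A {\em coin\/} $\dist{p,q}$ is a distribution supported in
$\{0,1\}$.

\subsection{Extracting Functions}
To treat bits and roulettes together, let an {\em output\/} be a pair of integers
$(M,z)$ with $0\le z<M$. Its length is $\lg M$, the empty output is
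$\lambda=(1,0)$, and
\[
(M,z)*(M',z')=(MM',\,zM'+z').
\]
A string of $k$ bits is an output with $M=2^k$, and on such outputs $*$ is
concatenation.

The {\em type\/} of a string is its vector of symbol counts. The strings of one
type form an {\em equiprobable set}. A function from $\Sigma^n$ to outputs is
{\em extracting\/} if, whenever $x$ is uniform on an equiprobable set, $z$ is
uniform given $M$. For bit strings this is the usual notion; see
\cite[Section~2.1]{pae18}.

An output is converted to bits by Elias's method~\cite{elias}. Write
$M=2^{e_1}+2^{e_2}+\cdots$ with $e_1>e_2>\cdots$, cut $\{0,\dots,M-1\}$ into
intervals of these sizes, and return the offset of $z$ in its interval. The
result is again extracting. The expected loss is the entropy of the index $I$ of
the interval. Since $\Pr(I>i)\le2^{-i}$, Gibbs' inequality gives
$H(I)\le\EX I\le2$.

\subsection{Trees and Their Recursions}
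\begin{definition}\label{def:tree}
For $m,b\ge2$, an {\em $(m,b)$-tree} consists of a partition of $\Sigma^b$ into
{\em cells}, each contained in an equiprobable set, and an ordered tree whose
leaves are the cells. Each internal node has at least $2$ and at most $m$
children. The tree is {\em binary} if each has exactly two.
\end{definition}

For a block $y$ in a cell $C$, let $\Psi_1(y)=(|C|,z)$, where $z$ is the rank of
$y$ in $C$. For an internal node $v$, let $u_v(y)=i$ if $C$ lies in the $i$th
subtree of $v$, counted from $0$, and let $u_v(y)$ be empty if $C$ is not below
$v$. These functions act on a string block by block, and an incomplete last block
is dropped. With the internal nodes numbered $1,\dots,l$, define $\Psi$
by~\eqref{eq:rec}, with $\Psi(x)=\lambda$ for $|x|<b$. The bound on the degrees
ensures that $u_v(x)$ is again a string over $\Sigma$.

Hanging the blocks of each cell below it gives the binarization tree
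of~\cite{pae18}, with the nonsingleton cells as its output nodes. The Peres
function has the cells $\{00\}$, $\{11\}$ and $\{01,10\}$.

For a source $\bp$, let $P(v)$ be the probability that a block lies below $v$,
let $P(C)$ be the probability of a cell, and let $\pi(v)$ be the branching
distribution at $v$. Nodes with $P(v)=0$ are omitted from all sums. We use two
facts from \cite{pae16} and \cite[Section~2.2]{pae18}. The {\em structure lemma\/}
says that $(u_1,\dots,u_l)$ maps the cell sequences of a given type bijectively
onto a product of equiprobable sets. The {\em entropy lemma\/} says that
\begin{equation}\label{eq:shannon}
bH(\bp)=\sum_CP(C)\lg|C|+\sum_vP(v)H(\pi(v)).
\end{equation}

\begin{lemma}\label{lem:basic}
The function $\Psi$ is extracting, and $R(n,\bp)$ is at least the entropy of the
type of the input. If $N_v$ is binomial with parameters $\lfloor n/b\rfloor$ and
$P(v)$, then
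\begin{equation}\label{eq:onestep}
R(n,\bp)=(n\bmod b)H(\bp)+\sum_v\EX R(N_v,\pi(v)).
\end{equation}
\end{lemma}
\begin{proof}
Classify the inputs by their dropped symbols and by the number of blocks in each
cell. Each class lies in an equiprobable set. Let $x$ be uniform on a class. By
the structure lemma, the strings $u_v(x)$ are independent and uniform on
equiprobable sets. Given the cell sequence, $\Psi_1(x)$ is uniform, with an $M$
that is constant on the class. By induction on $n$, the factors
in~\eqref{eq:rec} are independent and each is uniform given its $M$. Their
product is then uniform given its $M$, so $\Psi$ is extracting.

If $x$ lies in the equiprobable set $S$ and $\Psi(x)=(M,z)$, then all $M$ values
of $z$ occur on $S$, so $M\le|S|$. Hence $R(n,\bp)\ge nH(\bp)-\EX\lg|S|$, and the
right side is the entropy of the type.

Given its length $N_v$, the string $u_v(x)$ consists of independent samples from
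$\pi(v)$. Multiplying \eqref{eq:shannon} by $\lfloor n/b\rfloor$ and subtracting
the expected lengths in~\eqref{eq:rec} gives~\eqref{eq:onestep}.
\end{proof}

A {\em call\/} is a word $w$ over the internal nodes. It has a source $\bp_w$, a
random input length $N_w$, and a nominal length $n_w$. For the empty word these
are $\bp$, $n$ and $n$. With $P(v)$ and $\pi(v)$ evaluated at $\bp_w$, we set
\[
\bp_{wv}=\pi(v),\qquad n_{wv}=n_wP(v)/b.
\]
Given $N_w$, the length $N_{wv}$ is binomial with parameters
$\lfloor N_w/b\rfloor$ and $P(v)$. Iterating \eqref{eq:onestep}, we get for every
$j\ge0$
\begin{equation}\label{eq:unroll}
R(n,\bp)=\sum_{|w|<j}\EX[N_w\bmod b]\,H(\bp_w)+\sum_{|w|=j}\EX R(N_w,\bp_w),
\end{equation}
and all terms are nonnegative. The integer $t=\lfloor N/b\rfloor$ satisfies
$(N+1)/b-1\le t\le N/b$ and $t(t-1)\le N(N-1)/b^2$. So, by induction on $|w|$,
\begin{equation}\label{eq:moments}
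n_w-1\le\EX N_w\le n_w,\qquad \EX[N_w(N_w-1)]\le n_w^2 .
\end{equation}

\subsection{Entropy of Order $\theta$}
The analyses of the output rate in \cite{peres,pae18} use an operator that
weights each call by its relative length. We raise the weights to a power
$0<\theta<1$, and replace the Shannon entropy accordingly:
\[
(T_\theta f)(\bp)=\sum_v\Big(\frac{P(v)}b\Big)^{\theta}f(\pi(v)),\qquad
G_\theta(\bp)=\sum_ip_i^\theta-1 .
\]
Up to a constant factor, $G_\theta$ is the entropy of Havrda and
Charv\'at~\cite{hc}, also named after Tsallis. The next lemma is its known
grouping rule applied along a tree; see \cite{bocherer} for such identities in
general. For us its point is that the right side does not depend on the shape of
the tree.

\begin{lemma}[Entropy Lemma of Order $\theta$]\label{lem:entropy}
\[
b^\theta\,(T_\theta G_\theta)(\bp)=\sum_vP(v)^\theta G_\theta(\pi(v))
=\sum_CP(C)^\theta-1 .
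\]
\end{lemma}
\begin{proof}
The term of $v$ equals $\sum_{v'}P(v')^\theta-P(v)^\theta$, where $v'$ runs over
the children of $v$. The sum telescopes.
\end{proof}

Let $\mu(\bp)$ be the second largest entry of $\bp$. We have
\begin{align}
(1-\theta)(\ln2)\,H(\bp)&\le G_\theta(\bp)\le(m-1)\mu(\bp)^\theta,\label{eq:G}\\
(2-2^\theta)\min(p,q)^\theta&\le G_\theta(\dist{p,q})\le(pq)^\theta.\label{eq:Gcoin}
\end{align}
In \eqref{eq:G}, the first bound follows from $\ln t\le t-1$ at
$t=p_i^{\theta-1}$, and the second from bounding the largest entry by $1$. The
first bound in \eqref{eq:Gcoin} says that $1-(1-p)^\theta\le(2^\theta-1)p^\theta$
on $[0,\frac12]$. It holds because the left side is convex, the right side is
concave, and they agree at both ends. The second is
$(1-p^\theta)(1-q^\theta)\ge0$.

As an illustration, take the Peres function and the fair coin. Both calls again
see a fair coin, so $T_\theta$ multiplies by $2^{-\theta}+4^{-\theta}$. This factor
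equals $1$ exactly at the exponent found in~\cite{lly}.

\section{The Lower Bound}
For a coin $\dist{p,q}$, let $S_k$ be the set of binary blocks with $k$ zeros, and
write
\[
P_k=\binom bkp^kq^{b-k},\qquad s=bpq,\qquad Z_\theta=\sum_{k=0}^bP_k^\theta .
\]
The following comparison of $Z_\theta$ with the variance $s$ is proved in the
Appendix. Related comparisons of R\'enyi entropies with the variance appear in
\cite{bmm,mmr}. Here we need a form with no loss in the constant, even as $s\to0$,
because it will be applied at every level of the recursion.

\begin{lemma}[Cube-Root Lemma]\label{lem:cube}
For each $0<\gamma<\kappa$ there is $\delta\in(0,\frac1{15}]$ such that
$Z_\theta\ge1+s^\theta$ for all $b\ge2$, all $p\in[0,1]$, and all $\theta$ with
\begin{equation}\label{eq:range}
\frac13\le\theta\le\frac13+\min\Big(\delta,\frac\gamma{\ln b}\Big).
\end{equation}
\end{lemma}

\begin{lemma}\label{lem:sub}
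If $\theta$ satisfies \eqref{eq:range}, then $T_\theta G_\theta\ge G_\theta$ for
every $(m,b)$-tree and every source.
\end{lemma}
\begin{proof}
Let $D(a,\bp)=\sum_S\Pr(S)^\theta-1$, where $S$ runs over the equiprobable sets of
strings of length $a$. The cells refine the equiprobable sets, and $t^\theta$ is
subadditive. So Lemma~\ref{lem:entropy} gives
$b^\theta T_\theta G_\theta(\bp)\ge D(b,\bp)$. It suffices to show that
\[
D(a,\bp)\ge a^\theta G_\theta(\bp)\qquad(0\le a\le b).
\]
For $a\le1$ this is an equality. For a coin and $2\le a\le b$, it follows from
Lemma~\ref{lem:cube} with block length $a$, together with~\eqref{eq:Gcoin}.

Now use induction on the number of symbols. Let $p=p_0$ and $q=1-p$; the case
$q=0$ is trivial. Let $\bp'$ be $\bp$ conditioned on a nonzero symbol, and let
$B_k=\binom akp^kq^{a-k}$. Conditioning on the number of zeros gives
\begin{align*}
D(a,\bp)&=D(a,\dist{p,q})+\sum_kB_k^\theta D(a-k,\bp')\\
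&\ge a^\theta G_\theta(\dist{p,q})+G_\theta(\bp')\sum_k\big(B_k(a-k)\big)^\theta\\
&\ge a^\theta G_\theta(\dist{p,q})+(aq)^\theta G_\theta(\bp')
=a^\theta G_\theta(\bp).
\end{align*}
The second inequality is subadditivity again.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $0<\gamma<\kappa$, let $\delta$ be as in Lemma~\ref{lem:cube}, and put
$\theta=\frac13+\min(\delta,\gamma/\ln b)$. For every $(m,b)$-tree with $l$
internal nodes, and all $n$ and $\bp$ with $n\mu(\bp)\ge1$,
\[
R(n,\bp)\ge\frac{G_\theta(\bp)}{8(m-1)l}\cdot\frac{n^\theta}{\lg n}.
\]
\end{theorem}
\begin{proof}
Say that a call $w$ is {\em large\/} if $n_w\mu(\bp_w)\ge1$. A large call has
$n_w\ge2$, since $\mu\le\frac12$. We show that each large call loses at least
$1/8$ bit on average, and that many large calls have the same depth.

Let $w$ be large and $\mu=\mu(\bp_w)$. In $N$ samples, a symbol of probability
$\mu$ occurs an odd number of times with probability
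$r=\frac12(1-(1-2\mu)^N)\le\frac12$. This event is determined by the type, and
its entropy is at least $2r$. Put $\varepsilon=1/(2n_w)\le2\mu$. By
Lemma~\ref{lem:basic},
\[
R(N,\bp_w)\ge1-(1-2\mu)^N\ge1-(1-\varepsilon)^N
\ge N\varepsilon-\tfrac12N(N-1)\varepsilon^2 .
\]
Hence \eqref{eq:moments} gives
\begin{equation}\label{eq:eighth}
\EX R(N_w,\bp_w)\ge\frac{n_w-1}{2n_w}-\frac18\ge\frac18 .
\end{equation}

Let $W$ be the set of calls $w$ such that $w$ and all its prefixes are large. It
contains the empty word. Since $2\le n_w\le n2^{-|w|}$ on $W$, its members have at
most $\lg n$ different depths. Define the mass of a call by
$g(w)=n_w^\theta G_\theta(\bp_w)$. Lemma~\ref{lem:sub} says that
$g(w)\le\sum_vg(wv)$. Applying this at every member of $W$, from the root down,
we get
\[
n^\theta G_\theta(\bp)\le\sum_{w\in W,\ wv\notin W}g(wv)\le(m-1)\,l\,|W|.
\]
The last step uses \eqref{eq:G} and the fact that the calls $wv$ in the sum are
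not large. So some depth $j$ contains at least
$n^\theta G_\theta(\bp)/((m-1)l\lg n)$ large calls. The theorem follows from
\eqref{eq:unroll} at that depth and \eqref{eq:eighth}.
\end{proof}

\section{Peres-Style Algorithms with Small Redundancy}
Each upper bound below comes from a function that $T_\theta$ does not increase.
The constants in $O(\cdot)$ bounds on $R$ may depend on the tree and on $\theta$.

\begin{lemma}\label{lem:upper}
Fix a binary $(m,b)$-tree and $0<\theta<1$. Let $f$ be a bounded function on coins
with $f\ge cH$ for some $c>0$, and suppose that $T_\theta f\le\rho f$ on coins.
Then, uniformly over all sources $\bp$ on $\Sigma$, we have $R(n,\bp)=O(n^\theta)$
if $\rho<1$, and $R(n,\bp)=O(n^\theta\log n)$ if $\rho=1$.
\end{lemma}
\begin{proof}
First let $\bp$ be a coin, so that every $\bp_w$ is a coin. Since
$N\bmod b\le bN^\theta$, Jensen's inequality and \eqref{eq:moments} give
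$\EX[N_w\bmod b]\le bn_w^\theta$. Also, $N_w=0$ for $|w|>\lg n$. By
\eqref{eq:unroll},
\[
R(n,\bp)\le\frac bc\sum_{|w|\le\lg n}n_w^\theta f(\bp_w)
=\frac bc\,n^\theta\sum_{0\le j\le\lg n}(T_\theta^jf)(\bp)
\le\frac bc\,n^\theta f(\bp)\sum_{0\le j\le\lg n}\rho^j .
\]
For a general source, apply \eqref{eq:onestep} once. Each $\pi(v)$ is a coin, and
$N_v\le n$.
\end{proof}

Our functions $f$ vanish on the two degenerate coins, and so does $T_\theta f$.
Thus only $0<p<1$ needs checking. We use the following estimates, also proved in
the Appendix.

\begin{lemma}[Limit Lemma]\label{lem:limit}
Consider a sequence of triples $(b,p,\alpha)$ with $b\to\infty$,
$0<p\le\frac12$, $\alpha\to\frac13$ and $s=bpq\to s_*\in[0,\infty]$.
\begin{enumerate}
\item[(a)] If $s_*=\infty$, then $\max_kP_k=O(s^{-1/2})$ and
$Z_\alpha=(A+o(1))\,s^{(1-\alpha)/2}$.
\item[(b)] If $s_*<\infty$, then $\sum_{k\ge1}P_k^\alpha\le(A+o(1))\,s^\alpha$.
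Moreover, $\sum_{k\ge K}P_k^\alpha=o(s^\alpha)$ if $K\to\infty$ along the sequence.
\end{enumerate}
\end{lemma}

\subsection{$b$-bit Peres Algorithm}
Split each equiprobable subset of $\Sigma^b$ into cells whose sizes are distinct
powers of two, and call these the {\em Elias cells}. The base function is then the
Elias function of input size $b$, and $\Psi$ outputs bits. For $m=2$, the Peres
function and the 3-bit and 4-bit algorithms of~\cite{pae18} are of this kind.

\begin{theorem}\label{thm:elias}
There is $b_0$ such that, for all $b\ge b_0$ and $m\ge2$, every binary
$(m,b)$-tree on the Elias cells has $R(n,\bp)=O(n^{1/3+3.1/\ln b})$, uniformly in
$\bp$.
\end{theorem}
\begin{proof}
Let $\theta=\frac13+3.1/\ln b$ and $f=G_{1/3}$. Since $P(v)\le1$,
Lemma~\ref{lem:entropy} gives, for a coin,
\[
T_\theta f\le b^{-\theta}\Big(\sum_CP(C)^{1/3}-1\Big).
\]
The right side and $f$ are symmetric in $p$ and $q$, so assume $p\le\frac12$. The
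set $S_0$ is a single cell. The $i$th largest cell in $S_k$ has probability at most
$2^{1-i}P_k$. Thus
\[
\sum_CP(C)^{1/3}-1\le\frac1{1-2^{-1/3}}\sum_{k\ge1}P_k^{1/3}
\le\frac{A+o(1)}{1-2^{-1/3}}\,s^{1/3}\qquad(b\to\infty).
\]
This is uniform in $p$, because Lemma~\ref{lem:limit} with $\alpha=\frac13$
applies to a subsequence of any sequence of coins. By \eqref{eq:Gcoin},
$s^{1/3}\le b^{1/3}f/(2-2^{1/3})$. Finally,
\[
\frac A{(1-2^{-1/3})(2-2^{1/3})}<21 .
\]
So $T_\theta f\le21e^{-3.1}f$ for large $b$. As $e^{3.1}>22$,
Lemma~\ref{lem:upper} applies.
\end{proof}

\subsection{Comb Algorithm}
To reach the constant $\kappa$ we must also choose the shape of the tree. A {\em
comb\/} is built from one leaf, its {\em anchor}, by adding the other leaves one at
a time. Each new leaf and the tree built so far become the two children of a new
root.

Let $m=2$, let $b$ be large, and put $K=\lceil\ln b\rceil$. Take $S_0,\dots,S_b$ as
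the cells. Partition $\{0,\dots,b\}$ into at least two intervals, each with between
$K$ and $2K$ elements. On the cells of each interval build a comb, taking $S_0$ and
$S_b$ as the anchors of their combs. Join the roots of the combs by an arbitrary
binary tree, the {\em top}.

For $m>2$, take the equiprobable sets as the cells. One subtree of the root is the
tree just described, on $\{0,1\}^b$. The other is any binary tree on the remaining
cells. In either case we call the result a {\em comb tree}.

\begin{theorem}\label{thm:comb}
For each $\gamma>\kappa$ there is $b_0$ such that, for all $b\ge b_0$ and $m\ge2$,
every comb tree has $R(n,\bp)=O(n^{1/3+\gamma/\ln b})$, uniformly in $\bp$.
\end{theorem}
\begin{proof}
Put
\[
\theta=\frac13+\frac\gamma{\ln b},\qquad\alpha=\frac{1-\theta}2,\qquad
\eta=\theta-\alpha=\frac{3\gamma}{2\ln b},\qquad f(\dist{p,q})=(pq)^\alpha .
\]
By \eqref{eq:G} and \eqref{eq:Gcoin}, $f\ge H/3$. On a coin, the nodes added for
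$m>2$ contribute nothing to $T_\theta f$, so we may take $m=2$. Let $L(v)$ be the
smaller of the probabilities of the two children of $v$. Then
$f(\pi(v))\le(L(v)/P(v))^\alpha$, and so
\[
\frac{T_\theta f}f\le e^{-3\gamma/2}\,\frac U{s^\alpha},\qquad\text{where}\quad
U=\sum_vP(v)^\eta L(v)^\alpha .
\]
Since $e^{3\gamma/2}>A$, by Lemma~\ref{lem:upper} it suffices to prove
$U\le(A+o(1))s^\alpha$ along every sequence of comb trees and nondegenerate coins
with $b\to\infty$. The family of comb trees is invariant under $k\mapsto b-k$, so
we may assume $p\le\frac12$. Passing to a subsequence, assume also that
$s\to s_*\in[0,\infty]$.

Write $U=U_{\rm comb}+U_{\rm top}$ according to the position of $v$. Each node of a
comb adds its own leaf $S_k$, with $0<k<b$, and satisfies $L(v)\le P_k$. It has at
most $2K$ leaves below it. Therefore
\begin{equation}\label{eq:Ucomb}
U_{\rm comb}\le\min\big(1,\,2K\max_kP_k\big)^\eta\sum_{k\ge1}P_k^\alpha .
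\end{equation}
By \eqref{eq:Gcoin}, $L(v)^\alpha\le2P(v)^\alpha G_\alpha(\pi(v))$. The telescoping
of Lemma~\ref{lem:entropy}, applied to the top, now gives
\begin{equation}\label{eq:Utop}
U_{\rm top}\le2\Big(\sum_IP(I)^\alpha-1\Big),
\end{equation}
where $I$ runs over the intervals and $P(I)=\sum_{k\in I}P_k$.

Suppose that $s_*<\infty$. Lemma~\ref{lem:limit}(b) and \eqref{eq:Ucomb} give
$U_{\rm comb}\le(A+o(1))s^\alpha$. In \eqref{eq:Utop}, the interval containing $0$
contributes at most $1$ to the sum. So
$U_{\rm top}\le2\sum_{k\ge K}P_k^\alpha=o(s^\alpha)$.

Suppose that $s_*=\infty$. Since $(1-\alpha)/2=\alpha+\eta/2$,
Lemma~\ref{lem:limit}(a) gives $Z_\alpha=(A+o(1))s^{\alpha+\eta/2}$. For some
constant $c$, it follows that
\[
U_{\rm comb}\le(cK)^\eta s^{-\eta/2}Z_\alpha=(A+o(1))s^\alpha,
\]
because $\eta\ln(cK)\to0$. Note also that $Z_\alpha=O(s^\alpha)$, as
$s^\eta\le b^\eta=e^{3\gamma/2}$.

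To bound the top, set aside an interval containing a mode of $(P_k)$ and its at
most two neighbors. For any other interval $I$, let $I'$ be its neighbor on the
side of the mode. By unimodality, $P(I)\le2K\min_{k\in I'}P_k$, and hence
$P(I)^\alpha\le2K^{\alpha-1}\sum_{k\in I'}P_k^\alpha$. The map $I\mapsto I'$ is
injective. So \eqref{eq:Utop} gives
$U_{\rm top}\le4+4K^{\alpha-1}Z_\alpha=o(s^\alpha)$.
\end{proof}

Theorem~\ref{thm:main} follows from Theorems~\ref{thm:lower} and~\ref{thm:comb} by
letting $\gamma$ approach $\kappa$ from either side. The uniformity holds because
$\delta$ and $b_0$ depend only on $\gamma$.

\subsection{Dijkstra's Roulette}
Long blocks are not needed to improve on the exponent of the Peres function. Take
$m=2$, $b=3$, and the cells
\[
\{000\},\quad\{111\},\quad\{001,010,100\},\quad\{011,101,110\}.
\]
The base function is Dijkstra's three-valued roulette~\cite{dijkstra}, and
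\cite[Section~3.5]{pae18} builds a recursion on these cells.

\begin{theorem}\label{thm:roulette}
Every $(2,3)$-tree on these cells has $R(n,\bp)=O(n^{2/3}\log n)$, uniformly over
all coins $\bp$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:upper} and \eqref{eq:G}, it suffices to show that
$T_{2/3}G_{2/3}\le G_{2/3}$. Let $t=(pq)^{1/3}\in[0,0.63]$, $\sigma=p^{2/3}+q^{2/3}$
and $c=2\cdot3^{-2/3}=0.9614997\ldots$. By Lemma~\ref{lem:entropy}, the claim is
$3^{2/3}t^2\sigma-2t^3\le3^{2/3}(\sigma-1)$, that is,
\[
\sigma\ge\sigma_0:=\frac{1-ct^3}{1-t^2}.
\]
Both numbers are at least $1$, the function $z^3-3t^2z$ increases for $z\ge1$, and
$\sigma^3-3t^2\sigma=1-2t^3$. So we need $1-2t^3-\sigma_0^3+3t^2\sigma_0\ge0$.
Multiplied by $(1-t^2)^3$, this expression becomes
\[
t^3\big[(3c-2)-3t+(6-3c)t^2+(2-3c^2)t^3+(6c-6)t^4+(c-1)^2(c+2)t^6\big].
\]
The bracket is at least $h(t)=0.8844-3t+3.1155t^2-0.7735t^3-0.2311t^4$. On
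$[0,0.63]$ we have $h''>2$, while $h'(0.63)<-0.2$ and $h(0.63)>0.001$. Hence $h$
is decreasing and positive there.
\end{proof}

\section*{Appendix: The Proofs of the Limit and Cube-Root Lemmas}
We begin with exact inequalities at order $1/3$. The idea is to split the sum by
the residue of $k$ modulo $3$, and to compare each term with the cube of another
probability.

\begin{lemma}\label{lem:third}
For $b\ge2$ and $0<p<1$, we have $Z_{1/3}>1+s^{1/3}$. For the Poisson probabilities
$\Pi_k=e^{-s}s^k/k!$ with any $s>0$,
\[
\sum_{k\ge0}\Pi_k^{1/3}>1+s^{1/3},\qquad\sum_{k\ge1}\Pi_k^{1/3}\le As^{1/3}.
\]
\end{lemma}
\begin{proof}
Let
\[
r_j=\frac{(3j+1)!}{27^j\,j!^3}=\prod_{i=1}^j\Big(1-\frac1{9i^2}\Big).
\]
Then $r_j\le1$, and $r_{j+k}\ge r_jr_k$ because the factors increase. For
$0\le j\le c$ we have
\begin{equation}\label{eq:coef}
\binom{3c}{3j}\ge\binom cj^3,\qquad
\binom{3c+2}{3j+1}=(3c+2)\binom cj^3\frac{r_c}{r_jr_{c-j}}\ge(3c+2)\binom cj^3 .
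\end{equation}
The first inequality counts the subsets that meet each third of a $3c$-set in $j$
elements.

Write $b=3c+2+e$ with $e\in\{0,1,2\}$. By \eqref{eq:coef} and Pascal's rule,
\[
\binom b{3j+1}\ge b\binom cj^3,\qquad
\binom b{3j+2}\ge\begin{cases}\binom cj^3,&e=0,\\[2pt] b\binom cj^3,&e=1,2.\end{cases}
\]
Put $Q_j=\binom cjp^jq^{c-j}$, so that $\sum_jQ_j=1$. Then $P_{3j+1}\ge sq^eQ_j^3$.
Likewise, $P_{3j+2}/Q_j^3$ is at least $p^2$, $sp$ and $spq$ for $e=0,1,2$,
respectively. The first inequality of \eqref{eq:coef}, with $\lfloor b/3\rfloor$ in
place of $c$, similarly gives $\sum_jP_{3j}^{1/3}\ge q^{(b\bmod3)/3}$. With
$x=p^{1/3}$, $y=q^{1/3}$ and $t=s^{1/3}$, the sums of $P_k^{1/3}$ over the residue
classes are therefore at least the following:
\begin{center}
\begin{tabular}{c|c|c|c}
\hline
$e$&$k\equiv0$&$k\equiv1$&$k\equiv2$\\
\hline
0&$y^2$&$t$&$x^2$\\
1&$1$&$ty$&$tx$\\
2&$y$&$ty^2$&$txy$\\
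\hline
\end{tabular}
\end{center}
Since $x^3+y^3=1$, each of the first two rows sums to more than $1+t$. For the
third row, assume $p\le\frac12$ by symmetry. Then $x\le0.8$ and $y\ge0.79$, and
$b\ge4$ gives $t\ge1.25x$. From $1-y=x^3/(1+y+y^2)$ we get $1-y\le x^2/3$ and
$1-y^2\le\frac34x^3$. Hence
\[
t(y^2+xy-1)\ge1.25\,x^2\big(y-\tfrac34x^2\big)\ge0.38\,x^2>1-y,
\]
so the third row also sums to more than $1+t$.

For the Poisson distribution, put $Q(a)=e^{-s/3}(s/3)^a/\Gamma(a+1)$. As
$(3j)!\le(3j+1)!\le27^jj!^3$, we have $\Pi_{3j}\ge Q(j)^3$ and
$\Pi_{3j+1}\ge sQ(j)^3$. Together with $\Pi_2>0$, this proves the lower bound.

By Gauss's multiplication formula and the log-convexity of $\Gamma$,
\[
k!=\frac{3^{k+1/2}}{2\pi}\,\Gamma\Big(\frac{k+1}3\Big)\Gamma\Big(\frac{k+2}3\Big)
\Gamma\Big(\frac{k+3}3\Big)\ge\frac{3^{k+1/2}}{2\pi}\,\Gamma\Big(\frac{k+2}3\Big)^3 .
\]
It follows that $\Pi_k^{1/3}\le\frac A3s^{1/3}Q(\frac{k-1}3)$. The sum
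$\sum_{j\ge0}Q(a+j)$ equals $1$ for $a=0$. For $a>0$ it is the series for
$\Gamma(a)^{-1}\int_0^{s/3}z^{a-1}e^{-z}\,dz$, which is at most $1$. Adding the
cases $a=0,\frac13,\frac23$ proves the upper bound.
\end{proof}

\begin{proof}[Proof of the Limit Lemma]
(a) Let $h(z)=\sqrt s\,P_{\lfloor bp+z\sqrt s\rfloor}$, with $P_k=0$ outside
$0\le k\le b$. As $s\to\infty$, the de~Moivre--Laplace theorem shows that $h$
converges locally uniformly to the standard normal density $\varphi$. Every mode of
$(P_k)$ is within $1$ of $bp$, so $h$ is uniformly bounded, which is the first claim.

The sequence $(P_k)$ is log-concave, and $h(\pm1)/h(0)\to e^{-1/2}<1$. So eventually
$h(z)\le c_1e^{-c_2|z|}$ for all $z$, with fixed $c_1,c_2>0$. By dominated
convergence,
\[
s^{-(1-\alpha)/2}Z_\alpha=\int h^\alpha\longrightarrow\int\varphi^{1/3}
=(2\pi)^{1/3}\sqrt3=A .
\]

(b) Here $p\to0$, so $P_k/s\to e^{-s_*}s_*^{k-1}/k!$ for each $k\ge1$, with
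$0^0=1$. Moreover, $P_k\le(bp)^k/k!\le(2s)^k/k!$, so $P_k/s\le c^k/k!$ for a
constant $c$. Eventually $\frac14\le\alpha\le\frac12$, and then $(P_k/s)^\alpha$
has a fixed summable majorant. This proves the second claim. It also shows that
$\sum_{k\ge1}(P_k/s)^\alpha$ converges to the sum of the termwise limits. That sum
is $1$ if $s_*=0$, and at most $A$ otherwise, by Lemma~\ref{lem:third}.
\end{proof}

\begin{proof}[Proof of the Cube-Root Lemma]
Equality holds when $pq=0$. If no $\delta$ works, then there is a sequence of
triples $(b,p,\theta)$ with
\[
Z_\theta<1+s^\theta,\qquad 0<p\le\tfrac12,\qquad\theta\to\tfrac13,\qquad
0\le(\theta-\tfrac13)\ln b\le\gamma .
\]
Pass to a subsequence along which $s\to s_*\in[0,\infty]$. We reach a contradiction
in each of three cases.

Suppose that $s_*=\infty$. By the Limit Lemma and $s\le b$,
\[
Z_\theta/s^\theta=(A+o(1))\,s^{-\frac32(\theta-\frac13)}\ge(A+o(1))\,e^{-3\gamma/2}.
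\]
Since $\gamma<\kappa$, we have $Ae^{-3\gamma/2}>1$. But
$Z_\theta/s^\theta<1+s^{-\theta}\to1$.

Suppose that $0<s_*<\infty$. Along a further subsequence, either $b$ is constant and
$p$ has a positive limit, or $b\to\infty$. So $(P_k)$ converges termwise to a
binomial distribution with $b\ge2$ or to a Poisson distribution, in either case of
variance $s_*$. Fatou's lemma and Lemma~\ref{lem:third} give
$\liminf Z_\theta>1+s_*^{1/3}=\lim(1+s^\theta)$.

Suppose that $s_*=0$. Since $q^b\ge1-bp\ge1-2s$, we have
\[
P_0\ge1-2s,\qquad P_1\ge(1-2s)s,\qquad P_2\ge(1-2s)s^2/4 .
\]
For small $s$ and $\theta\le\frac25$, it follows that
\[
Z_\theta\ge(1-2s)\big(1+s^\theta+(s/2)^{2\theta}\big)
\ge1+s^\theta+(s/2)^{4/5}-6s>1+s^\theta.\qedhere
\]
\end{proof}

\begin{thebibliography}{99}
\bibitem{bmm} S.~G. Bobkov, A.~Marsiglietti and J.~Melbourne. Concentration
functions and entropy bounds for discrete log-concave distributions.
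arXiv:2007.11030.
\bibitem{bocherer} G.~B\"ocherer. Rooted trees with probabilities revisited.
arXiv:1302.0753.
\bibitem{dijkstra} E.~W. Dijkstra. Making a fair roulette from a possibly biased
coin. {\em Inform. Process. Lett.}, 36:193, 1990.
\bibitem{elias} P.~Elias. The efficient construction of an unbiased random
sequence. {\em Ann. Math. Statist.}, 43:865--870, 1972.
\bibitem{garivier} A.~Garivier. The exhaustive Peres transform: extraction and
universal coding. arXiv:2610.26396.
\bibitem{hc} J.~Havrda and F.~Charv\'at. Quantification method of classification
processes: concept of structural $a$-entropy. {\em Kybernetika}, 3:30--35, 1967.
\bibitem{lly} Z.~G. Lim, C.-T. Liao and Y.-C. Yao. Asymptotic analysis of Peres'
algorithm for random number generation. {\em Probab. Engrg. Inform. Sci.}, 36, 2022.
\bibitem{mmr} M.~Madiman, J.~Melbourne and C.~Roberto. Bernoulli sums and R\'enyi
entropy inequalities. arXiv:2103.00896.
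\bibitem{pae16} S.~Pae. Binarization trees and random number generation.
arXiv:1602.06058.
\bibitem{pae18} S.~Pae. Peres-style recursive algorithms. arXiv:1805.04610.
\bibitem{peres} Y.~Peres. Iterating von Neumann's procedure for extracting random
bits. {\em Ann. Statist.}, 20:590--597, 1992.
\bibitem{vN} J.~von Neumann. Various techniques used in connection with random
digits. {\em Nat. Bur. Standards Appl. Math. Ser.}, 12:36--38, 1951.
\end{thebibliography}

\end{document}
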